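# Which Instruction Sets Need a Time Limit in Genetic Programming?

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for Genetic Programming (GP) with real constants rest on a bound on running time. Amil et al. showed that, for their instruction set, no convergence rate survives without such a bound. This paper asks which instructions are responsible. If all jumps test equality, it is proved that programs of unrestricted length and running time can be learned at an exponential rate and without bloat, even with division, the exponential and the sine. If jumps may test order, all finite sets of polynomial operations are classified. Three explicit families have optimal rate $1/s$ on $s$ test cases, again without bloat, and the other sets have no rate. This settles every subset of the instructions of Amil et al. For the single operation $\lambda y(1-y)$, the rate disappears exactly at the Feigenbaum parameter $\lambda=3.5699\ldots$

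**Key words:** Statistical learning theory; Instruction sets; Convergence rates; Code bloat.

## 1 Introduction

This paper is about two choices made by a user of GP: the instruction set, and the limit on the running time of programs. Amil et al. [2] obtain universal consistency without bloat from a complexity measure that includes running time. They also exhibit a short loop that reads any digit of a real constant. They deduce that no learning rule has a convergence rate on all always-halting programs [2, Lemma 4.6 and Theorem 4.7].

They claim this only for their own instructions, which leaves a natural question: *for which instruction sets does a convergence rate exist without a time limit?* To our knowledge it has not been studied.

Section 2 treats equality tests and Section 3 treats order tests. Section 4 gives consequences and an extension to noisy labels, and Section 5 concludes. The published results we use are stated in Appendix A.

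### 1.1 Convergence Rates for Programs

Three lines of work bear on the question.

- *Bounded time.* Programs of bounded length and time that use arithmetic and exponentials have finite VC-dimension [11, 12]. Countable unions of such classes have target-dependent rates [3]. The analogous online statement uses the Littlestone dimension [14].
- *Universal rates.* Bousquet et al. [6] prove that the optimal distribution-dependent rate of a class is exponential, linear or arbitrarily slow. Their targets need only be approximable by the class. Look-up tables fit any finite data, so every instruction set with a test falls in their slowest case. In [2], and here, the target is itself a program, and the answers differ.
- *Equations versus inequalities.* Classes defined by a fixed number of polynomial equations of bounded degree have finite Littlestone dimension [7]. The ascending chain condition has been used to learn ideals in the limit [19]. In the other direction, iterated chaotic maps shatter large sets [13].

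### 1.2 Results Overview

The optimal rates, with no limit on length or time, are as follows.

| Tests | Operations | Optimal rate |
|---|---|---|
| $=$ | entire functions ($+,-,\times,\exp,\sin,\dots$) and division | exponential (Theorem 2.6) |
| $=,<$ | a tame set of polynomials (Definition 3.1), or $\exp$ alone | $1/s$ (Theorem 3.6, Corollary 4.1) |
| $=,<$ | any other finite set of polynomials | none (Theorem 3.6) |

Both positive results are achieved by rules whose outputs stay bounded in length, and they allow targets that halt only almost surely. The lower bounds use always-halting targets and apply to rules that may output any classifier.

## 2 Equality Tests: An Exponential Rate without Bloat

**Definition 2.1** (Programs studied). *An instruction set consists of finitely many operations $\mathbb R^a\to\mathbb R$, with either the test $=$ or the tests $=$ and $<$. A code $\Pi$ is a finite list of lines acting on real variables. Each line does one of the following:*

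- *apply an operation and store the result;*
- *copy a variable;*
- *test two variables and jump to one of two lines;*
- *output 0 or 1.*

*The first $d$ variables initially hold the input $x\in\mathbb R^d$, where $d\ge1$ is fixed. The other $m$ hold constants $\alpha\in\mathbb R^m$. A program is a pair $(\Pi,\alpha)$, and its length is its number of lines and variables. Division is protected: $u/0=1$.*

**Definition 2.2** (Rates and bloat). *A problem is a distribution $\mu$ on $\mathbb R^d$ with a target program $P^*$ that halts $\mu$-almost surely. Test cases are i.i.d. pairs $(x,y)$ with $x\sim\mu$ and $y=P^*(x)$. The error $L(P)$ is the probability that $P$ fails to halt with output $y$.*

*A rule is a universally measurable, possibly randomized, map from $s$ test cases to a program $P_s$. It has rate $a_s\to0$ if $\mathbb E L(P_s)=O(a_s)$ on every problem. It is bloat-free if, on every problem, the length of $P_s$ is almost surely bounded as $s\to\infty$.*

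In this section the only test is $=$, and each operation is division or the restriction of an entire function. The *trace* of a halting run records the lines executed, the outcomes of the tests, and which divisors were zero. It determines the output.

We use the definable sets and cells of Theorem A.1. On a cell of dimension $r$, "almost every" refers to $r$-dimensional Hausdorff measure. The first lemma adapts the generic path argument of real complexity theory [5].

**Lemma 2.3** (Almost all constants in a cell run alike). *Let $\Pi$ be a code, $M\subset\mathbb R^m$ a cell and $x$ an input. Either $(\Pi,\alpha)$ halts on $x$ for almost no $\alpha\in M$, or it has the same trace for almost every $\alpha\in M$. Hence, for any distribution of $(x,y)$, the error $L(\Pi,\alpha)$ is constant almost everywhere on $M$.*

**Proof.** Let $\gamma:(0,1)^r\to M$ be an analytic parameterization, the case $r=0$ being trivial. Extend $\gamma$ holomorphically to a connected open set $\Omega_0\subset\mathbb C^r$.

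We construct connected open sets $\Omega_t$, each containing almost all of $(0,1)^r$, with two properties. The first $t$ steps of $(\Pi,\gamma(u))$ are the same for all $u\in\Omega_t\cap(0,1)^r$. After these steps, the variables are given by holomorphic functions on $\Omega_t$.

An entire operation or a copy needs no change of domain. At a test or a division, let $h$ be the difference of the tested variables, or the divisor. If $h\equiv0$, keep the domain.

Otherwise remove the zeros of $h$. The domain stays connected, since a proper complex analytic subset does not disconnect. Moreover $h$ vanishes on no non-empty open set of real points, by the identity theorem. Its real zeros therefore form a null set.

Intersecting over $t$ proves the first claim, and Fubini's theorem gives the second. ■

**Definition 2.4** (Guesses). *A guess consists of a code $\Pi$, traces $\pi_1,\dots,\pi_k$ with $k\ge1$, an integer $K$, a bounded open rational box $B\subset\mathbb R^m$ and a rational $\rho\in(0,1)$. Number the guesses $j=1,2,\dots$*

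*For $z=(x_1,\dots,x_k)$, let $Z_j(z)$ be the set of $\alpha\in B$ such that, for each $i$, the run of $(\Pi,\alpha)$ on $x_i$ has trace $\pi_i$ and keeps all variables in $(-K,K)$.*

Because of the bound $K$, the set $\{(z,\alpha):\alpha\in Z_j(z)\}$ is definable. In particular, the relation $Z_j(z)=Z_j(z')$ is Borel. Fix a cell decomposition of this set for each $j$.

To draw a *generic point* of a non-empty $Z_j(z)$, take the first cell whose fibre over $z$ has the largest dimension $r$. Then apply the parameterization of that fibre to a uniform point of $(0,1)^r$. The resulting law is absolutely continuous with respect to $r$-dimensional Hausdorff measure.

Suppose that $Z_j(z)=B\cap(M_1\cup\dots\cup M_N)$ for some cells $M_i$. The cells that meet $B$ have dimension at most $r$, and those of lower dimension have probability zero. By Lemma 2.3:

> (∗) Almost surely, the error of a generic point equals the almost-everywhere value of $L$ on one of the $M_i$ that meet $B$.

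**Lemma 2.5** (A good guess exists). *For every problem there are a guess $j^*$ and a non-empty set $Z$ such that $\mu^k\{z:Z_{j^*}(z)=Z\}>\rho$, and generic points of $Z$ almost surely have error zero.*

**Interpretation.** Even if $\mu$ has no atoms, independent blocks of inputs keep producing exactly the same set of constants. A rule can look for such repetitions.

**Proof.** Let $(\Pi,\alpha^*)$ be the target, and discard the null set of inputs on which it does not halt. Let $W(x)$ be the set of $\alpha$ having the same trace as $\alpha^*$ on $x$, and let $W(z)=\bigcap_iW(x_i)$.

Along a fixed trace of the target, the variables are analytic in $\alpha$ near $\alpha^*$. Failed tests and non-zero divisors are open conditions. So, near $\alpha^*$, the set $W(x)$ is the zero set of finitely many analytic functions.

Write $A\subset_*A'$ if the inclusion holds in some neighbourhood of $\alpha^*$. The relation $W(z)\subset_*W(x)$ is Borel, because it is definable once the target's traces and a bound on its variables are fixed. Call $z$ *complete* if $W(z)\subset_*W(x)$ for $\mu$-almost every $x$.

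Let $x_1,x_2,\dots$ be i.i.d. The ring of convergent power series is Noetherian, so the germs of $W(x_1,\dots,x_k)$ at $\alpha^*$ are eventually constant. If $(x_1,\dots,x_k)$ is not complete, then almost surely some later input shrinks the germ. Hence, for some $k$, the complete $k$-tuples have positive probability.

By Fubini's theorem, almost every pair of complete $k$-tuples has equal germs. Fix a complete $z_0$ whose germ equals that of almost every complete $z$. Let $W_0$ be the intersection of $W(z_0)$ with a box around $\alpha^*$, small enough that the variables stay bounded. Then $W_0$ is definable, and we decompose it into finitely many cells.

For almost every complete $z$, form a guess as follows. Take the target's traces on $z$, a large enough $K$, and a rational box $B\ni\alpha^*$ so small that:

- $Z_j(z)=W_0\cap B$;
- every cell of $W_0$ that meets $B$ has $\alpha^*$ in its closure.

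There are countably many choices of traces, $K$ and $B$, so one of them works with positive probability. Choose $\rho$ below this probability and put $Z=W_0\cap B$.

Let $M$ be a cell of $W_0$ that meets $B$. For almost every $x$, completeness of $z_0$ shows that $W(x)$ contains a non-empty open subset of $M$. By Lemma 2.3, it then contains almost all of $M$. Fubini's theorem gives $L=0$ almost everywhere on $M$, and (∗) finishes the proof. ■

**Theorem 2.6** (Exponential rate without bloat). *With equality tests, entire operations and division, there is a bloat-free rule such that every problem has constants $C,c>0$ with*
$$\Pr\big(L(P_s)>0\big)\le Ce^{-cs}.$$

**Interpretation.** No time limit is needed. Almost surely, the output eventually agrees with the target on almost every input.

**Remark.** Structural risk minimization over measurable classes does not give even the existence of a rate here. Let $(A_k)_{k\in\mathbb Z}$ effectively list the finite sets of rationals. On input $(k,v)$, a program can check that $\sin(\pi k)=0$, compute $A_k$, and test whether $\alpha-v\in A_k$. This program always halts. A set of $\alpha$ of positive measure contains arbitrarily many rational translates of a single point, so it yields infinite VC-dimension.

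**Proof.** The rule splits the test cases into two halves and proceeds as follows.

1. For each guess $j\le s$, cut the inputs of the first half into disjoint blocks $z$ of size $k_j$.
2. Keep each non-empty set that occurs as $Z_j(z)$ for at least a fraction $\rho_j$ of the blocks.
3. Draw one generic point $\alpha$ from each kept set. This gives a candidate $(\Pi_j,\alpha)$.
4. Among the candidates with no error on the second half, output one with the least $j$. If there is none, output a fixed program.

Fix a problem, and take $j^*$ and $Z$ from Lemma 2.5. Call a set *heavy for $j$* if it equals $Z_j(z)$ with probability at least $\rho_j/2$. There are at most $2/\rho_j$ such sets.

Given one block whose set is not heavy, each other block gives the same set independently with probability below $\rho_j/2$. Apply Hoeffding's inequality and a union bound over the blocks and over $j\le j^*$. Outside an event of exponentially small probability, only heavy sets are kept for $j\le j^*$, and $Z$ is kept for $j^*$.

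In that case the candidates with $j\le j^*$ are bounded in number, and one of them has error zero. By (∗), their errors lie in a finite set that does not depend on $s$. Let $\varepsilon$ be its least positive element, or 1 if it has none. Any of these candidates with positive error passes step 4 with probability at most $(1-\varepsilon)^{\lfloor s/2\rfloor}$.

Thus, with probability at least $1-Ce^{-cs}$, the output has error zero and index $j\le j^*$. By the Borel–Cantelli lemma, only finitely many codes are ever output. ■

## 3 Order Tests: A Classification

In this section both $=$ and $<$ are available. For a map $g$, we write $g^k$ for its $k$-th iterate. A bounded orbit converges to a cycle exactly when it has finitely many limit points.

**Definition 3.1** (Tame sets). *A finite set of real polynomials is tame if each depends on at most one argument and, after conjugation by a common translation, the non-constant ones all belong to one of these families:*

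- **(a)** *$y\mapsto\pm y+k\theta$ with $k\in\mathbb Z$, for a fixed $\theta>0$;*
- **(b)** *$y\mapsto\pm\theta^ky$ with $k\in\mathbb Z$, for a fixed $\theta>1$;*
- **(c)** *$y\mapsto\pm g^k(y)$ with $k\ge0$, for a fixed real polynomial $g$ of degree at least 2 whose bounded real orbits all converge to cycles. The minus sign is allowed only if $g$ is even or odd.*

For example, $\{y+2,\,y+3\}$ and $\{y^2,\,-y^4\}$ are tame. The sets $\{y+1,\,y+\sqrt2\}$, $\{y^2,\,y^3\}$ and $\{y^2-2\}$ are not.

### 3.1 Instruction Sets with a Rate

A *phase* for a set of unary functions consists of a countable partition of $\mathbb R$ into intervals, called *pieces*, and a function $\Phi:\mathbb R\to\mathbb R$. Single points count as intervals. We require that:

- $\Phi$ is strictly monotone on each piece;
- each function $o$ of the set maps each piece into a piece, and $\Phi\circ o=\Phi$.

**Lemma 3.2** (A phase gives a rate). *If the non-constant operations are unary and have a phase, then some bloat-free rule has rate $1/s$.*

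**Proof.** Treat constant operations as additional constants. Every variable then holds the image of a constant, or of an input coordinate, under a composition of operations. A comparison of two values is decided by their pieces and, if the pieces coincide, by their values of $\Phi$.

Fix a code, the piece of each $\alpha_i$, and the signs of all differences $\Phi(\alpha_i)-\Phi(\alpha_{i'})$. This splits the programs into countably many Borel classes $H_1,H_2,\dots$ Within a class, the run on $x$ depends on $\alpha$ only through the comparisons of each $\Phi(\alpha_i)$ with the values of $\Phi$ at the coordinates of $x$. So a class has at most $(2Nd+1)^m$ behaviours on $N$ inputs, counting non-halting as a behaviour.

Split the test cases into three equal parts, discarding at most two. For each part, select a program with no error on it from the first class that contains one. The Jankov–von Neumann theorem makes this selection universally measurable. Output the program that interleaves the three runs and stops when two have given the same output. Its length is bounded in terms of the three lengths.

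If the target lies in $H_{j^*}$, all selections come from $H_1\cup\dots\cup H_{j^*}$, so the rule is bloat-free. The error sets of these programs have polynomial growth function, hence finite VC-dimension. The output errs only where two of the selected programs err, and Theorem A.2 gives $\mathbb EL(P_s)=O(1/s)$. ■

**Lemma 3.3** (Existence of phases). *The non-constant members of a tame set have a phase. So does $\{\exp\}$.*

**Proof.** Three cases are explicit.

- For $\exp$, the pieces are $\exp^k((-\infty,0])$ for $k\ge0$, and $\Phi$ is the inverse of $\exp^k$ on the $k$-th piece.
- In case (a), the pieces are the multiples of $\theta/2$ and the open intervals between them. Take $\Phi(y)=\operatorname{dist}(y,\theta\mathbb Z)$.
- In case (b), the pieces are $\{0\}$ and $\pm[\theta^k,\theta^{k+1})$. Take $\Phi(y)$ to be the fractional part of $\log_\theta|y|$, with $\Phi(0)=0$.

In case (c), let $h=g$ on $\mathbb R$ if no minus sign occurs, and let $h=|g|$ on $[0,\infty)$ otherwise. Cut the domain at 0 and at the zeros of $gg'$. This gives finitely many points and open intervals, and $h$ is strictly monotone on each interval. The *itinerary* of a point lists which of these sets its orbit visits.

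Only countably many points have finite orbits. Make each of them a piece, with $\Phi=0$.

Every infinite orbit converges to a cycle or escapes to infinity. Call a *side* the germ of a one-sided punctured neighbourhood of a periodic point or of $\pm\infty$. The map $h$ sends sides to sides, so an infinite orbit eventually follows a cycle of sides. In particular, its itinerary is eventually periodic.

For each cycle of sides followed by some orbit, let $q$ be its length. Choose a small half-open interval $U$ on one of its sides. We can arrange that $h(U),\dots,h^{q-1}(U)$ miss $U$, and that $h^q$ is increasing and has no fixed point on $U$. The last condition is possible because $\deg g\ge2$.

Since some orbit converges along this side, $h^q$ moves all of $U$ towards the limit. Therefore $F=U\setminus h^q(U)$ is an interval, and the intervals $h^{qi}(F)$, $i\ge0$, partition $U$.

An infinite orbit meets exactly one of the countably many chosen intervals $U$. If it starts at $u$, write $h^k(u)=h^{qi}(v)$ with $v\in F$. Neither $v$ nor $k-qi$ depends on the choice of $k$. Put $\Phi(u)=v$, and group points into pieces according to their itinerary, their interval $U$ and the integer $k-qi$. There are countably many pieces, $h$ maps each into a piece, and $\Phi\circ h=\Phi$.

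Let $u<u'$ lie in one piece. Their common itinerary makes every iterate of $h$ strictly monotone on $[u,u']$. Some $h^k$ sends both points, and hence all of $[u,u']$, into one interval $h^{qi}(F)$. So $[u,u']$ lies in the piece, and $\Phi$ is strictly monotone on it.

Finally, if $h=|g|$, add the reflected pieces and set $\Phi(-y)=\Phi(y)$. The sign of $g$ is constant on each piece, so this is a phase for $g$ and for $y\mapsto-y$. ■

### 3.2 Instruction Sets without a Rate

A *section* is a non-constant unary function obtained from a polynomial operation by fixing its other arguments. Let $\Gamma$ be a finite set of sections. A *word* is a composition of members of $\Gamma$, possibly empty. The *profile* of $\alpha\in\mathbb R$ over a finite set $C\subset\mathbb R$ is the family of signs
$$\operatorname{sign}\big(w(\alpha)-w'(c)\big),\qquad w,w'\text{ words},\ c\in C.$$

**Lemma 3.4** (Uncountably many profiles forbid a rate). *Suppose that some word has a strictly monotone orbit, and that there are uncountably many profiles over some finite $C$. Then the always-halting programs with one fixed code realize every labelling of an infinite set. Hence no rule has a rate.*

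**Interpretation.** The program need not extract the digits of $\alpha$, as it does in [2]. The input can supply the question to ask about $\alpha$. This is the device behind Hausdorff's independent families.

**Proof.** Let $c_0,c_1,\dots$ be the orbit, say increasing with limit $c_\infty\le\infty$. Represent the integer $k$ by $c_k$. Zero, successor, copying and equality tests are then available, so all computable functions on the integers can be programmed [8].

Let $x$ be the first input coordinate. The program first checks that $x<c_\infty$, and then follows the orbit until $c_k\ge x$. It outputs 0 unless $x=c_k$. If $x=c_k$, it reads $k$ as the number of a Boolean formula in finitely many entries of the profile of $\alpha$. It computes these entries by applying the words letter by letter, and outputs the value of the formula. This program always halts.

The profile is a Borel function of $\alpha$. Its range is an uncountable analytic subset of $\{-,0,+\}^{\mathbb N}$, so it contains a homeomorphic copy of $\{0,1\}^{\mathbb N}$. By compactness, the $i$-th binary coordinate on this copy depends on finitely many entries. It is therefore given by a formula, say with number $k_i$. Every labelling of $\{c_{k_1},c_{k_2},\dots\}$ is realized by some $\alpha$, and Theorem A.3(i) applies. ■

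**Lemma 3.5** (Rigidity). *If there are countably many profiles over every finite $C$, then $\Gamma$ is tame.*

**Remark.** Step 4 below is a real variant of the known description of polynomials sharing a Julia set [17].

**Proof.** Call $a$ a *cut* in an interval $I$ if some entry of the profile, as a function of $\alpha\in I$, equals $\pm\operatorname{sign}(\alpha-a)$. Among any three points of $I$ in the closure of the cuts, the outer two are separated by a cut. So, for each $C$, the cuts in $I$ have countable closure.

*Step 1: all members are affine with slope $\pm1$.* Every element of the group generated by $\Gamma$ has the form $w^{-1}\circ w'$. Indeed, the words commute if $\Gamma$ has no reflection, and they form a group otherwise. The orbit of 0 under this group thus consists of cuts, so its translations lie in some $\theta\mathbb Z$. Move the origin to the centre of a reflection, if there is one. This gives case (a).

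*Step 2: all members are affine, and some slope is not $\pm1$.* After a translation, some word is $f(y)=\lambda y$ with $0<\lambda\ne1$. Suppose that $o(0)\ne0$ for some $o\in\Gamma$. Then one of the increasing words $o\circ o$ and $o\circ f\circ o$ moves 0. Call it $h$.

For large $k$, the words $u=f^k\circ h$ and $v=h\circ f^k$ have a common slope $\kappa\notin[1/3,3]$, and $v-u$ is a constant $\delta\ne0$. Let $c$ be the fixed point of $u$. As $w$ ranges over the compositions of $N$ letters from $\{u,v\}$, we obtain the cuts
$$w(c)=c+\delta\sum_{i=1}^N\epsilon_i\kappa^{N-i},\qquad u^{-N}(w(c))=c+\delta\sum_{i=1}^N\epsilon_i\kappa^{-i},\qquad \epsilon_i\in\{0,1\}.$$
The closure of one of these two families contains a Cantor set, which is a contradiction.

So all members of $\Gamma$ are linear. With $C=\{1\}$, the multiplicative group generated by their slopes consists of cuts. Its absolute values must form a discrete group, which gives case (b).

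*Step 3: a word of degree $n\ge2$ constrains all the others.* Call this word $f$. Tameness is invariant under conjugation by $y\mapsto-y$. Using this conjugation, or replacing $f$ by $f^2$, we may assume that its leading coefficient is positive. After a translation, Theorem A.4(i) gives
$$\beta(y)=ay+O(1/y),\qquad a>0,\qquad\beta(f(y))=\beta(y)^n.$$

Put $G=\log|\beta|$. Choose $R$ so large that $G$ is positive and strictly monotone on each half-line $I_\pm=\pm[R,\infty)$, and that $f$ maps each half-line into an $f$-invariant one. Let $G_0=\max G(\pm R)$ and $Y=\{y\in I_+\cup I_-:G(y)>G_0\}$. Fix $c\in Y$, and consider the following subset of a circle:
$$T=\{\log G(v(c))\bmod\log n\ :\ v\text{ a word},\ v(c)\in Y\}.$$

We claim that $\overline T$ is countable. For $v(c)\in Y$, choose $k\ge1$ with $t=n^{-k}G(f(v(c)))\in(G_0,nG_0]$. Let $\alpha$ range over the half-line containing $f(v(c))$. Comparing $f^k(\alpha)$ with $f(v(c))$ is the same as comparing $G(\alpha)$ with $t$. So each point of $T$ is the image under $\log G$ of a cut lying in a fixed compact part of $I_+$ or $I_-$. This proves the claim.

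Now let $w$ be any word, of degree $\ell$. The function $\psi(y)=\beta(w(y))/\beta(y)^\ell$ is holomorphic and non-zero at infinity. For $y=v(c)\in Y$ and large $k$, the point $w(f^k(y))$ lies in $Y$, and
$$G\big(w(f^k(y))\big)=\ell n^kG(y)+\log|\psi(f^k(y))|.\tag{1}$$
Taking logarithms and letting $k\to\infty$ gives $\overline T+\log\ell\subset\overline T$. An irrational rotation would fill the circle. So $\log\ell/\log n$ is rational, and $\overline T+\log\ell=\overline T$.

Suppose that $\psi$ is not identically $1$ or $-1$. Then the last term of (1) is non-zero for large $k$, so every point of $T+\log\ell$ is an accumulation point of $\overline T$. These points are dense in $\overline T$. Hence $\overline T$ is perfect, and so uncountable, a contradiction. Therefore every word satisfies
$$\beta(w(y))=\pm\beta(y)^{\deg w}.\tag{2}$$

*Step 4: a common root.* The degrees of the members of $\Gamma$ are rational powers of $n$, so they generate a cyclic multiplicative group. Its generator $D>1$ equals $\deg w'/\deg w$ for two words $w,w'$. It is rational and has the integer $n$ as a power, so it is an integer.

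By (2), we have $w'=g\circ w$ near infinity, where $g(y)=\beta^{-1}(\pm\beta(y)^D)$ is a real Laurent series. Let $g_0$ be its polynomial part. The polynomial $w'-g_0\circ w$ tends to 0 at infinity, so it vanishes. Hence $g=g_0$ is a polynomial.

If $o\in\Gamma$ has degree $D^k$, then (2) gives $\beta\circ o=\pm\beta\circ g^k$. Since $\beta(y)=ay+O(1/y)$, it follows that $o=\pm g^k$ with the same sign. If a minus sign occurs, then $\beta$ is odd, and so $g$ is even or odd.

*Step 5: the dynamics.* We have $f=\pm g^k$ for some $k\ge1$, and $|f^i|=|g^{ki}|$ for all $i$. It therefore suffices to show that bounded orbits of $f$ have finitely many limit points.

Otherwise, Theorem A.4(ii) gives an uncountable compact invariant set $\Lambda$ in which every orbit is dense. Let $C$ be the set of real critical points of $f$. Three points $u<v<u'$ of $\Lambda$ share a profile, and hence an itinerary relative to $C$. The points with this itinerary form an interval $I$, on which all iterates of $f$ are monotone.

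By density, $f^p(v)\in(u,u')$ for some $p\ge1$. The itinerary is then $p$-periodic, so $f^p(I)\subset I$. The $f^{2p}$-orbit of $v$ is monotone and bounded, so it converges. This contradicts the density of the orbit of $v$ in $\Lambda$, and case (c) holds. ■

**Theorem 3.6** (Classification of polynomial instruction sets). *Consider a finite set of polynomial operations with order tests.*

1. *If the set is tame, some bloat-free rule has rate $1/s$, and no rule has expected error $o(1/s)$ on every problem.*
2. *Otherwise no rule has a rate, even on always-halting targets with one fixed code.*

**Interpretation.** With order tests, a time limit becomes necessary as soon as an operation combines two values, two operations are incommensurable, or one operation has complicated dynamics.

**Proof.** Part 1 follows from Lemmas 3.2 and 3.3, together with Theorem A.3(ii), since thresholds are programs.

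For part 2, we first find a finite set $\Gamma$ of sections that is not tame. This is immediate if each operation depends on at most one argument. Otherwise, fixing suitable arguments gives a polynomial $p(y,v)$ that depends on both variables.

- Suppose its degree in $y$ is at least 2. Take three distinct sections $p(\cdot,v)$ of that degree. A tame set has at most two.
- Suppose $p=a(v)y+b(v)$ with $a$ non-constant. Take two sections whose values of $\log|a(v)|$ have an irrational ratio.
- Suppose $p=ay+b(v)$ with $a$ constant. Take three sections such that $b(v_1)-b(v_0)$ and $b(v_2)-b(v_0)$ have an irrational ratio.

In the last two cases, the chosen sections fit none of the families (a), (b), (c).

Since $\Gamma$ is not tame, it is not contained in a set of the form $\{y,\,b-y\}$. So some word has degree at least 2, or is increasing, affine and different from the identity. In either case the second iterate of that word has a strictly monotone orbit. Lemmas 3.5 and 3.4 now apply. ■

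## 4 Extensions

### 4.1 The Instructions of Amil et al.

**Corollary 4.1** (All subsets). *Take any subset of the operations $+,-,\times,/,\exp$ and of the tests $=,<,\le,>,\ge$.*

- *Without an order test, a bloat-free rule has an exponential rate.*
- *With an order test and none of $+,-,\times,/$, the optimal rate is $1/s$, and a bloat-free rule attains it.*
- *With an order test and any one of $+,-,\times,/$, no rule has a rate.*

**Proof.** The first case is Theorem 2.6, whose proof also applies to codes with no tests. One order test simulates all five tests, by exchanging operands and jump targets. The second case thus follows from Lemmas 3.2 and 3.3 and Theorem A.3(ii).

For the third case, none of $+,-,\times$ is tame. Division simulates multiplication by $uv=u/(1/v)$, after a test for $v=0$. The lower bound applies to rules with arbitrary outputs, so it passes to larger instruction sets. ■

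**Remark.** Analyticity matters in Theorem 2.6. With subtraction and absolute value, the equality $|u-v|=u-v$ tests order, and no rate exists.

### 4.2 A Transition inside One Instruction

**Corollary 4.2** (The Feigenbaum threshold). *Take order tests and the single operation $y\mapsto\lambda y(1-y)$, with $\lambda>0$. The optimal rate is $1/s$ for $\lambda<\lambda_\infty=3.5699\ldots$, and there is no rate for $\lambda\ge\lambda_\infty$.*

**Interpretation.** At $\lambda_\infty$ the map still has zero topological entropy. Positive entropy is therefore not needed to destroy all rates.

**Proof.** A single quadratic polynomial is tame exactly when its bounded orbits converge to cycles. Apply Theorems 3.6 and A.4(iii). ■

### 4.3 Noisy Labels

**Proposition 4.3** (Equality tests under noise). *For the instruction sets of Theorem 2.6, some rule has the following property. Whenever an almost surely halting program attains the Bayes error $L^*$, the length of $P_s$ is almost surely bounded, and for some $C,c>0$,*
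$$\Pr\big(L(P_s)>L^*\big)\le Ce^{-cs/\log^2s}.$$

**Proof.** Steps 1–3 of the rule in Theorem 2.6 use no labels and give at most $s^2$ candidates. Put $\eta=1/\log s$. Replace step 4 by the minimization of $\hat L+j\eta$, where $\hat L$ is the error on the second half.

Apply Lemma 2.5 with the optimal program as target. As before, outside an exponentially small event, a candidate of index $j^*$ has error $L^*$, and the errors for $j\le j^*$ lie in a fixed finite set. By Hoeffding's inequality, all candidates satisfy $|\hat L-L|\le\eta/4$, outside an event of the stated probability.

The selected candidate then satisfies $L(P_s)+j\eta\le L^*+j^*\eta+\eta/2$. Hence $j\le j^*$ and $L(P_s)\le L^*+j^*\eta$. For large $s$ this forces $L(P_s)=L^*$. The Borel–Cantelli lemma bounds the length. ■

## 5 Conclusion

With arithmetic and exponentials, the need for a time limit comes from combining an order test with a binary operation. Without order tests, unbounded loops and real constants are compatible with an exponential rate and bounded length. With order tests, the polynomial instruction sets that escape the need for a time limit are exactly the tame ones.

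These results have three limits. First, the rules are ideal, like the exact minimizers of [2]. They must know whether a program halts on a test case, and we claim no algorithm for them. Second, the length of the output stays bounded, but we do not show that it converges to the shortest possible length. Third, with order tests, general non-polynomial operations remain unclassified.

## A Elements of Geometry, Learning Theory and Dynamics

A set is *definable* if it is first-order definable, with real parameters, in $\mathbb R_{\rm an}$. This is the ordered real field together with the restrictions to compact boxes of functions analytic near those boxes.

**Theorem A.1** (Analytic cell decomposition). *Definable sets are Borel. Each is a finite disjoint union of cells, and a cell of dimension $r$ is the image of $(0,1)^r$ under a definable analytic embedding. For a definable set of pairs $(z,\alpha)$, the cells can be chosen so that their non-empty fibres over $z$ are cells, with parameterizations jointly definable in $z$.*

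**Proof.** See [10]. ■

**Theorem A.2** (Consistent classifiers rarely err together). *Suppose a fixed map assigns to each sample a set disjoint from it, chosen from a Borel-parameterized class of VC-dimension at most $V$, where $V\ge1$. For two independent samples of size $s$ from $\mu$, the two assigned sets intersect in expected $\mu$-measure $O(V/s)$.*

**Proof.** This is the joint-mistake lemma of [1, Section 2], with target 0. ■

**Theorem A.3** (Lower bounds). *Consider rules that may output any classifier.*

*(i) If the targets realize every labelling of an infinite set, no rule has a rate.*

*(ii) For $x$ uniform on $[0,1]$, no rule has expected error $o(1/s)$ on all targets $[x<\alpha]$.*

**Proof.** Both statements are classical [9, Chapter 7; 18]. We recall the arguments.

(i) Given $a_s\to0$, choose increasing $s_i$ with $a_{s_i}\le4^{-i}$. For each $i\ge1$, spread mass $2^{-i}$ evenly over $s_i$ new points of the set. The expected unseen mass $r_i$ after $s_i$ test cases is at least $2^{-i-1}$. Choose the labels by fair coins. The expected error on unseen points is at most $r_i$, and its mean over the labels is at least $r_i/2$. By the reverse Fatou lemma, for some labelling it exceeds $r_i/3$ infinitely often.

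(ii) Draw $\alpha$ uniformly. Given the sample, $\alpha$ is uniform on a gap between inputs, and any classifier errs on at least a quarter of that gap on average. For each $\alpha$, the expected error inside the gap is at most $2/(s+1)$. Its mean over $\alpha$ is at least $1/(2s+4)$. Apply the reverse Fatou lemma again. ■

**Theorem A.4** (One-dimensional dynamics). *Let $f$ be a real polynomial of degree $n\ge2$.*

*(i) If its leading coefficient is positive, there is a real Laurent series $\beta(y)=ay+b+O(1/y)$, convergent near infinity, with $a>0$ and $\beta(f(y))=\beta(y)^n$.*

*(ii) If some bounded real orbit has infinitely many limit points, there is an uncountable compact invariant subset of $\mathbb R$ in which every orbit is dense.*

*(iii) For $\lambda>0$, all bounded real orbits of $\lambda y(1-y)$ converge to cycles if and only if $\lambda<\lambda_\infty$, the limit of the first period-doubling cascade.*

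**Proof.** Part (i) is Böttcher's theorem [16, §9].

For part (ii), a continuous map of a compact interval with such an orbit has an infinite minimal set [4]. In positive entropy this follows from Misiurewicz's horseshoe theorem. In zero entropy it follows from Sharkovsky's theorem that an infinite limit set contains no cycle. Apply this to $f$ truncated to $[-R,R]$, for large $R$. The endpoints then have finite orbits, so an infinite minimal set avoids them and is minimal for $f$. It is perfect, hence uncountable.

For part (iii), see the theory of period doubling and the monotonicity of the quadratic family in [15, Chapter II]. ■
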